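# A Third Implicit Bias Between the Kernel and Rich Regimes Can Provably Induce Grokking

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2024) explained grokking as a switch from a kernel predictor to a minimum-norm predictor, in the limit where all initial weights are scaled up. This paper shows that a wide, deep net at standard initialization has three implicit biases, and that the middle one can be the only one that generalizes. For ReLU nets of any depth $L$ and width $m$, trained with small weight decay $\lambda$, we prove sharp transitions at times $\frac{\log m}{2L\lambda}$ and $\frac{\log m}{2\lambda}$. Between them, the first layer acts as a frozen random feature map, while the other layers have forgotten their initialization. For a three-layer net with a squared-ReLU second layer and fixed output signs, we prove that the intermediate predictor converges to a *global* solution of a convex problem, for almost every labeling. On a noiseless radial task, this net groks at its first transition and permanently loses its generalization at the second, with vanishing training error throughout. Its kernel predictor fails with exponentially more samples than the net needs, and every global minimizer of the regularized loss fails too.

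## 1 Introduction

A neural net can fit its training set long before it predicts well on new inputs. Power et al. (2022) named this *grokking*, and the prevailing explanation concerns the weight norm. Liu et al. (2023) proposed that weight decay carries the weights into a *Goldilocks zone* of norms where the net generalizes. Lyu et al. (2024) asked why a homogeneous net should have such a zone, and proved a dichotomy. From initialization scale $\alpha\to\infty$, the net is a kernel predictor until time $\frac1\lambda\log\alpha$, and soon afterwards it approaches a KKT point of norm minimization. In an experiment on a linear task, they also saw the second bias destroy a good predictor, which they called *misgrokking*.

This account leaves three questions open.

1. What happens at ordinary initialization? The dichotomy requires a diverging scale, zero initial output and a smooth net.
2. Can the bias that follows the kernel regime be identified globally? A KKT condition alone says little about test error.
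3. Does a net grok *because* the minimum-norm solution generalizes?

**Our Contributions.** We keep the initialization standard and let the width grow. The layers then leave the kernel regime at different times, and the single transition splits in two. The regime in between lasts $L-1$ times as long as the kernel regime. The weight norm gives no sign of it, because the parameter vector still decays exponentially along its initial direction.

1. For ReLU nets of any depth, with all layers trained, we locate both transitions and describe all three regimes (Theorems 3.2, 3.3 and 3.6).
2. For a three-layer net, we prove global optimality throughout the intermediate regime, without assuming that the dynamics converge (Theorem 3.4). This gives a dimension-free learning guarantee for compositional targets.
3. We prove that this net has a two-sided Goldilocks zone on a radial task (Theorem 3.7). It groks although neither bias of the dichotomy generalizes, so the answer to the third question can be no. We also prove misgrokking for ReLU nets of every depth (Theorem 3.8).

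## 2 Motivating Calculation: Layers Move at Different Times

This section is heuristic. Consider a depth-$L$ ReLU net that fits its data. The rescaled weights $e^{\lambda t}\theta(t)$ feel no weight decay, but must fit the growing labels $e^{L\lambda t}y$. A layer leaves the kernel regime when its displacement is comparable to its initial *operator* norm.

At standard initialization, this norm has order $\sqrt m$ for the first layer and order $1$ for the others. The upper layers also receive gradients that are $\sqrt m$ times larger. They therefore leave first, when the rescaled labels reach $\sqrt m$. The first layer follows only after the upper layers have grown to size $\sqrt m$, when the labels reach $m^{L/2}$. With $T=\frac{\log m}{2L\lambda}$, this suggests three regimes.

| Regime | Time | First layer | Upper layers |
|---|---|---|---|
| Kernel | $t<T$ | frozen | linearized |
| Intermediate | $T<t<LT$ | frozen | reducing their norm |
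| Rich | $t>LT$ | reducing the total norm | reducing the total norm |

In the intermediate regime, the net uses its random features at no cost and still learns what to build on them. For example, the average of the first-layer neurons measures $|x|$ in any dimension. Weight decay eventually erases this feature.

## 3 Grokking with Standard Initialization and Small Weight Decay

### 3.1 Theoretical Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\sigma(z)=\max\{z,0\}$. All hidden layers have width $m$. We study two models.

- The **ReLU net** of depth $L\ge2$ is $f(\theta;x)=W_L\sigma(W_{L-1}\cdots\sigma(Wx))$. All layers are trained.
- The **squared net**, of depth $L=3$, is $f(\theta;x)=m^{-1/2}\sum_{j=1}^m a_j\,\sigma(\langle V_j,\sigma(Wx)\rangle)^2$. Both $W$ and $V$ are trained. The signs $a_j=\pm1$ are fixed, and half are positive.

Following He et al. (2015), the upper matrices ($W_2,\dots,W_L$, or $V$) start with independent $N(0,2/m)$ entries. The first layer $W\in\mathbb R^{m\times d}$ starts with $N(0,2)$ entries, which suits inputs of norm of order one. A constant input coordinate provides a bias.

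Write $\theta=(W,u)$, where $u$ collects the upper matrices, and put $\phi(W;x)=\sigma(Wx)/\sqrt m$. In both models,
$$f(\theta;x)=\sqrt m\,F(u;\phi(W;x)).$$
The upper net $F$ is homogeneous of degree $\ell=L-1$ in $u$ and of degree $\nu$ in $\phi$. Here $\nu=1$ for the ReLU net and $\nu=2$ for the squared net. The total degree is $D=\ell+\nu$. A superscript $0$ denotes initial values, and $\phi^0(x)=\phi(W^0;x)$.

**Assumption 3.1.** The inputs $x_1,\dots,x_n$ are nonzero, no two are parallel, and the labels $y_i$ are nonzero.

Let $\rho_i=y_i-f(\theta;x_i)$. We run gradient flow on $\mathcal L_\lambda=\frac12|\rho|^2+\frac\lambda2\|\theta\|^2$:
$$\dot\theta=\sum_i\rho_i\nabla f(\theta;x_i)-\lambda\theta,\qquad 0<\lambda=\lambda(m)\le m^{-1/2}.$$
At a kink, a gradient means any convex combination of backpropagation outputs with $\sigma'(0)\in[0,1]$. Solutions exist, and the chain rule and Euler's identity hold along them (Davis et al., 2020; Lyu and Li, 2020; Bolte and Pauwels, 2021). The results hold for any measurable choice of solution.

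Fix $c\in(0,\frac12)$, let $T=\frac{\log m}{2D\lambda}$, and define
$$I_1=[cT,(1-c)T],\qquad I_2=[(1+c)T,(L-c)T],\qquad I_3=[(L+c)T,\infty).$$
Unless stated otherwise, limits are in probability as $m\to\infty$, with the data fixed.

Let $\chi(z)=\frac1\pi\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)$. For inputs $x,x'$ with cosine $z_0$, put $z_l=\chi(z_{l-1})$. The kernel of hidden layer $l$ is $k_l(x,x')=|x||x'|z_l$. The tangent kernels of the two models are, respectively,
$$k_{\rm ntk}=|x||x'|\sum_{l=1}^{L-1}z_l\prod_{j=l}^{L-2}\chi'(z_j),\qquad k_{\rm ntk}=4k_1k_2.$$

The Gram matrices of $k_1,\dots,k_{L-1}$ on the data are positive definite (Appendix B.1). Let $\gamma>0$ be a lower bound on their eigenvalues. Constants $C$ depend only on $L$, $n$, $\gamma$ and upper bounds on $|x_i|$, $|y_i|$ and $1/|y_i|$. In particular, they do not depend on $d$.

### 3.2 Kernel Regime

Let $f_{\rm ntk}$ be the minimum-norm interpolant for the kernel $k_{\rm ntk}$.

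**Theorem 3.2.** For both models, $\sup_{t\ge cT}|\rho(t)|\to0$. Moreover, for every $x$,
$$\sup_{t\in I_1}|f(\theta(t);x)-f_{\rm ntk}(x)|\to0.$$

The training error therefore stays small through both later transitions.

### 3.3 Intermediate Regime

The next bias is norm minimization over the upper layers alone:
$$\min_w\ \|w\|^2\quad\text{s.t.}\quad F(w;\phi^0(x_i))=y_i\quad\forall i.\tag{F}$$
Put $q=e^{D\lambda t}/\sqrt m$, and let $w(t)=q^{-1/\ell}(e^{\lambda t}u(t)-u^0)$ be the normalized learned part of the upper layers.

**Theorem 3.3.** For both models, the following hold with probability tending to one.

1. Uniformly over $t\le(L-c)T$, we have $\|e^{\lambda t}\theta(t)-\theta^0\|=o(\|\theta^0\|)$.
2. Uniformly over $t\in I_2$ and bounded $x$, we have $\|w(t)\|\le C$ and $f(\theta(t);x)=F(w(t);\phi^0(x))+o(1)$.
3. For every $\delta>0$ and all $t\in I_2$ outside a set of measure $C/(\lambda\delta^2)$, $w(t)$ is an approximate KKT point of (F). That is, $\|w-\sum_ip_ig_i\|\le\delta$ with $|p|\le C$, where $g_i$ is a gradient of $F$ in the upper weights at a point within $o(1)$ of $(w,\phi^0(x_i))$ in operator norm.

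The exceptional times are a vanishing fraction of $I_2$. For $L=2$, problem (F) is the kernel problem again, so a new bias requires $L\ge3$.

**Key Proof Insight.** The initial hidden matrices have Frobenius norm of order $\sqrt m$, so bounds on the total norm cannot detect this regime. But the gradient of each layer has rank at most $n$, and so it interacts with the initialization only through the operator norm. This makes $\|w\|^2$, plus a small residual term, almost monotone.

For the squared net we can identify the solution globally. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_1$, and define
$$\|f\|_{\mathcal F}=\inf\Big\{\|\mu\|_{\rm TV}:\ f(x)=\int\sigma(h(x))^2\,d\mu(h)\Big\},$$
where $\mu$ ranges over signed measures on the unit ball of $\mathcal H$. This is a variation norm (Bach, 2017) whose neurons act on nonlinear features. Let $\mathcal S$ be the solution set of the convex problem
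$$\min_f\ \|f\|_{\mathcal F}\quad\text{s.t.}\quad f(x_i)=y_i\quad\forall i.\tag{F$_\infty$}$$
We need the dataset to be *regular*, a finiteness condition given in Definition C.1. For any admissible inputs, Lebesgue-almost every label vector gives a regular dataset (Lemma C.2).

**Theorem 3.4.** For the squared net on a regular dataset, and every $b>0$,
$$\sup_{t\in I_2}\ \inf_{f^*\in\mathcal S}\ \sup_{|x|\le b}|f(\theta(t);x)-f^*(x)|\to0.$$

**Key Proof Insight.** Chizat and Bach (2018, 2020) observed that if the multipliers converge to an infeasible point of the dual problem, some neurons grow without bound. The difficulty is to prove that they converge. Interpolation keeps the tangent kernel invertible, so the multipliers are bounded and continuous. Sard's theorem shows that they have only finitely many possible limit points.

For labels in $[-1,1]$, we measure test error by $\mathrm{Err}(f)=\mathbb E([f(x)]-y)^2$, where $[\cdot]$ clips to $[-1,1]$. Lower bounds on $\mathrm{Err}$ also hold without clipping.

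**Corollary 3.5.** Suppose that $|x|\le b$ and $y=f^\circ(x)\in[-1,1]$ with $\|f^\circ\|_{\mathcal F}\le B$, and that an i.i.d. sample is almost surely regular. There is an absolute constant $C_0$ such that, with probability at least $1-\delta-o(1)$, the squared net satisfies
$$\sup_{t\in I_2}\mathrm{Err}(f(\theta(t);\cdot))\le C_0\,\frac{Bb^2+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

When the inputs have a constant coordinate, Taylor's formula shows that the admissible targets include compositions $g\circ h$ with $h\in\mathcal H$ and $g\in C^3$.

### 3.4 Rich Regime

Let $\Pi$ be the orthogonal projection onto the span of the training inputs, and put $\beta=m^{(1-L/D)/2}$.

**Theorem 3.6.** For both models, the following hold with probability tending to one.

1. On $I_3$, we have $\beta/C\le\|\theta\|\le C\beta$. For every $\delta>0$, outside a set of times of measure $C/(\lambda\delta^2)$,
$$\Big\|\theta-\sum_i\frac{\rho_i}\lambda\nabla f(\theta;x_i)\Big\|\le\delta\|\theta\|.$$
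2. For all $t\in I_3$ and $|x|,|x'|\le b$, with $C$ also depending on $b$,
$$|f(\theta(t);x)-f(\theta(t);x')|\le C|\Pi(x-x')|+o(1).$$
The same bound holds at every global minimizer of $\mathcal L_\lambda$.

Part 1 is the approximate KKT condition for minimizing the full norm, which is the late bias of Lyu et al. (2024). Part 2 says that the random features are gone: the net ignores all directions outside the span of its training inputs.

### 3.5 Example: Radial Targets

Let $x=(1,\sqrt{R^2-1}\,\xi)$, where $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $R=|x|$. First take $R$ uniform on $[2,3]$ and $y=\cos(2\pi MR)$, for an integer $M$. The best constant predictor has test error $\frac12$.

**Theorem 3.7 (Grokking, then misgrokking).** For every $\delta>0$ there are $M_0$ and $a>0$ with the following property. Let $M\ge M_0$ and $M^7\le n\le e^{aM}$. Take $d$ sufficiently large, and then $m$ sufficiently large. With probability at least $1-\delta$, the squared net has $|\rho(t)|\le\delta$ for all $t\ge cT$, and
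$$\mathrm{Err}\ge\tfrac12-\delta\ \text{ on }I_1,\qquad \mathrm{Err}\le\delta\ \text{ on }I_2,\qquad \mathrm{Err}\ge\tfrac12-\delta\ \text{ on }I_3.$$
Every global minimizer of $\mathcal L_\lambda$ also has $\mathrm{Err}\ge\frac12-\delta$.

By Theorems 3.3 and 3.6, $\|\theta\|^2$ has order $m^{1-t/(4T)}$ on $I_1\cup I_2$ and order $m^{1/4}$ on $I_3$. Up to arbitrarily small powers of $m$, the trajectory thus generalizes exactly when
$$m^{1/4}\ll\|\theta\|^2\ll m^{3/4}.$$
This is a Goldilocks zone, and the net fits its training set on both sides of it.

For the second example, take $R$ uniform on $\{2,3\}$, with $y=-1$ on the inner shell and $y=1$ on the outer one. The best constant predictor now has test error $1$.

**Theorem 3.8 (Misgrokking at every depth).** Fix $L\ge2$ and $\delta>0$. Take $n\ge n_0(L,\delta)$, then $d$ sufficiently large, and then $m$ sufficiently large. With probability at least $1-\delta$, the ReLU net has $\mathrm{Err}\le\delta$ on $I_1$ and $\mathrm{Err}\ge1-\delta$ on $I_3$.

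## 4 Conclusion

At standard initialization, weight decay removes the random initialization of a deep net in two steps. Between them the net has a bias of its own, which can succeed when both the kernel and the minimum-norm biases fail.

The results have limitations. They concern gradient flow on the squared loss as the width diverges. The proof of Theorem 3.4 gives no bound on the required width, so it is not an efficient learning guarantee. Global optimality, and hence the grokking in Theorem 3.7, is proved only for the squared net. For the ReLU net we obtain approximate KKT conditions in the intermediate regime. Finally, the late failure in both examples uses a dimension much larger than the sample size.

## A Additional Related Works

**Dynamics of Grokking.** The closest work is Lyu et al. (2024), from which we take the comparison of $e^{\lambda t}\theta(t)$ with its initial value. Boursier et al. (2025) and Kim (2026) describe the slow phase at fixed width as norm minimization among interpolants. Kim also records the decay of weights outside the data span. Lewkowycz and Gur-Ari (2020) solve the infinite-width dynamics with weight decay at fixed times. Xu, Lin, Zhou and Xu (2026) analyze three stages of two-layer training, whereas the new bias here requires three layers. Xu, Vardi and Safran (2026) prove grokking in ridge regression and ask for an end-to-end result caused by leaving the lazy regime. Theorem 3.7 is a result of that kind.

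Fan et al. (2024) observed two-stage generalization in deep MLPs with no signature in the weight norm. This agrees qualitatively with our picture, although their experiments use Adam.

**Three-Layer Nets.** Yang and Hu (2021) showed that layers learn at unequal rates in the standard parametrization. Chen et al. (2022) study a mean-field limit with an untrained first layer. They introduce function spaces of the same kind as $\mathcal F$, and use positivity of the evolving kernel to prove convergence of the training loss. Nichani et al. (2023) and Wang et al. (2023) learn compositional targets with polynomial resources by layerwise training. Here the separation between layers comes from the dynamics itself. Oscillating radial targets go back to Eldan and Shamir (2016).

**Global Optimality.** Step 3 of Proposition C.3 is the escape argument of Chizat and Bach (2018, 2020), whose theorems for trainable neurons assume convergence. Lemma C.2 is in the spirit of the generic finiteness results of Drusvyatskiy et al. (2016).

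## B Proofs for the Three Regimes

### B.1 Preliminaries

The functions $\omega\mapsto\sigma(\langle\omega,x_i\rangle)$ have kinks on distinct hyperplanes, so they are linearly independent. Hence the Gram matrix of $k_1$ is positive definite. The ReLUs of the coordinates of a nondegenerate Gaussian vector are also linearly independent. By induction, the same holds for every $k_l$, and therefore for $k_{\rm ntk}$.

Abbreviate $F(\theta;x)=F(u;\phi(W;x))$ and $F_i(\theta)=F(\theta;x_i)$. When $|x|$, $|\phi|$ and the operator norms of the upper matrices are bounded, backpropagation gives
$$\|\nabla_uF\|\le C,\qquad\|\nabla_WF\|\le C/\sqrt m.\tag{1}$$

**Lemma B.1.** The following hold with probability tending to one, with limits in probability.

(a) $\|W^0\|_{\rm op}\le C\sqrt m$, each upper matrix has operator norm at most $C$, and $\|\theta^0\|\ge\sqrt m$.

(b) For fixed $x$, $|F(\theta^0;x)|\le m^{-1/2}\log m$.

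(c) $\langle\phi^0(x),\phi^0(x')\rangle\to k_1(x,x')$ locally uniformly. For fixed inputs, the inner products of the higher hidden layers of $F$ converge to $k_l$, and those of $\nabla_uF(\theta^0;\cdot)$ converge to $k_{\rm ntk}$.

(d) There are constants $\delta_0,\kappa_0>0$ such that, if $\|W-W^0\|\le\delta_0\sqrt m$, the Gram matrix of the $\phi(W;x_i)$ is at least $\frac\gamma2I$. If also $\|u-u^0\|\le\delta_0$, the Gram matrix of the $\nabla F_i$ is at least $\kappa_0I$.

(e) For fixed $x$ and $a\in(0,\frac12)$, $\|\nabla F(\theta;x)-(0,\nabla_uF(\theta^0;x))\|\to0$ uniformly over $\|\theta-\theta^0\|\le m^{-a}$.

*Proof.* Part (a) consists of standard Gaussian matrix bounds. For (b), the output has mean zero and variance $O(1/m)$. Part (c) is the standard layerwise convergence of these kernels (Arora et al., 2019). It is locally uniform for $k_1$ because $\phi^0$ is $C$-Lipschitz.

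For (d), each hidden layer is a Lipschitz function of $(W/\sqrt m,u)$ near the initialization, so its Gram matrix stays above $\frac\gamma2I$. In the ReLU net, the last hidden layer is the gradient in $W_L$. In the squared net, the Gram matrix of the gradients in $V$ is four times the entrywise product of the two hidden Gram matrices. Now use Schur's inequality, valid for positive semidefinite $A,B$:
$$A\circ B\succeq\lambda_{\min}(B)\,\mathrm{diag}(A).\tag{2}$$

For (e), the $W$-block vanishes by (1). In the squared net, $\nabla_uF$ is Lipschitz. For the ReLU net we count sign changes, as in Allen-Zhu et al. (2019). We may assume $x\ne0$. Put $\zeta=m^{-a}$.

Each upper preactivation vector moves by $O(\zeta)$, and initially has conditionally independent Gaussian entries of variance $\Theta(1/m)$. Only $O(\zeta^{2/3}m)$ entries start within $\zeta^{2/3}/\sqrt m$ of zero, and only $O(\zeta^{2/3}m)$ move farther than that. So $O(\zeta^{2/3}m)$ activation derivatives change.

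Let $h_l$ be hidden layer $l$ of $F$, for $2\le l\le L-1$, and let $b_l=\partial F/\partial h_l$. At initialization, $b_l=W_{l+1}^\top g$, where $|g|=O(1)$ and $g$ depends on $W_{l+1}$ only through $W_{l+1}h_l$. The component of $b_l$ orthogonal to $h_l$ is therefore conditionally Gaussian, with entry variances $O(1/m)$. The other component is a bounded multiple of $h_l/|h_l|$. Thus $\|b_l\|_\infty=O(m^{-1/2}\log m)$. The changed derivatives contribute $O(\zeta^{1/3}\log m)$ per layer, and backward induction on $l$ proves (e). ∎

We work on these events from now on.

### B.2 Kernel Regime

Put $\bar\theta=(\bar W,\bar u)=e^{\lambda t}\theta$, and use $q=m^{(t/T-1)/2}$ as time. It starts at $q_{\rm in}=m^{-1/2}$. Homogeneity gives $f(\theta;x)=F(\bar\theta;x)/q$. Define
$$E=q\rho=qy-(F_i(\bar\theta))_i,\qquad\eta=D\lambda m^{-1/D}q^{3-2/D},\qquad r=E/\eta.$$
If $K$ is the Gram matrix of the $\nabla F_i(\bar\theta)$, the flow becomes
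$$\frac{d\bar\theta}{dq}=\sum_ir_i\nabla F_i(\bar\theta),\qquad\frac{dE}{dq}=y-\frac{KE}\eta.\tag{3}$$

**Lemma B.2.** There are a constant $q_0\in(0,1]$ and a function $\tau\ge0$ with $\int\tau\,dq\le Cm^{-1/2}\log m$ such that, on $[q_{\rm in},q_0]$,
$$|r|\le C+\tau,\qquad|E|\le C\eta+Cm^{-1/2}\log m,$$
$$\|\bar u-u^0\|\le C(q+m^{-1/2}\log m),\qquad\|\bar W-W^0\|\le C/\sqrt m.$$
Moreover, $|r(q_0)|\le C$.

*Proof.* While $\bar\theta$ stays in the neighborhood of Lemma B.1(d), we have $\frac d{dq}|E|\le|y|-\kappa_0|E|/\eta$. Since $\eta$ increases, comparison gives
$$|r|\le\frac{|y|}{\kappa_0}+\tau,\qquad\tau(q)=\frac{|E(q_{\rm in})|}{\eta(q)}\exp\Big(-\kappa_0\int_{q_{\rm in}}^q\frac1\eta\Big).$$
Here $\int\tau\le|E(q_{\rm in})|/\kappa_0$, and $|E(q_{\rm in})|\le Cm^{-1/2}\log m$ by Lemma B.1(b). Integrating (3) and using (1) gives the displacement bounds. For small $q_0$, these bounds prevent an exit from the neighborhood. Finally,
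$$\tau(q_0)\le|E(q_{\rm in})|\,\eta(q_0)^{-1}e^{-\kappa_0q_0/(2\eta(q_0))}\le C.\qquad∎$$

*Proof of Theorem 3.2.* For $m^{(c-1)/2}\le q\le q_0$, the lemma gives $|\rho|=|E|/q\to0$ uniformly. Later times are covered by (7) and (9) below.

On $I_1$ we have $m^{(c-1)/2}\le q\le m^{-c/2}$. Hence $\int_{q_{\rm in}}^q|r|\le Cq$, and Lemma B.1(e) applies with $a=c/3$. Integrating the chain rule gives
$$f(\theta;x)=\sum_ik_{\rm ntk}(x,x_i)\,\frac1q\int_{q_{\rm in}}^qr_i+o(1).$$
Taking $x=x_j$ for each $j$ shows that the coefficients converge to those of $f_{\rm ntk}$. ∎

### B.3 Intermediate Regime

For $q\ge q_0$, use the time $s=\frac1\ell\log q$, starting at $s_0$, and write $'$ for $d/ds$. Put $\tilde u=e^{-s}\bar u=w+e^{-s}u^0$. Then
$$f(\theta;x)=F(\tilde u;\phi(\bar W;x)).$$
Let $g_i$ and $g_i^W$ be the $u$- and $W$-blocks of $\nabla F_i$ at $(\bar W,\tilde u)$. Define
$$p=\ell e^{(2\ell-2)s}r=\rho/\varepsilon,\qquad\varepsilon=\tfrac D\ell\lambda m^{-1/D}q^{2/\ell-2/D}.$$
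Note that $\varepsilon$ increases. Write $\mathbf f=y-\rho$ for the vector of training outputs. Equation (3) and Euler's identity give
$$w'=-w+\sum_ip_ig_i,\qquad\bar W'=e^{2s}\sum_ip_ig_i^W,\qquad\mathbf f'=-\ell\mathbf f+\tilde Kp,\tag{4}$$
where $\tilde K_{ij}=\langle g_i,g_j\rangle+e^{2s}\langle g_i^W,g_j^W\rangle$.

**Lemma B.3.** Let $J=\|w\|^2+|\rho|^2/\varepsilon$. For all $\tilde s\ge s\ge s_0$,
$$1+J(\tilde s)\le(1+J(s))\exp(Ce^{-s}).\tag{5}$$
Moreover,
$$\sup_{s\ge s_0}J\le C,\qquad\int_{s_0}^\infty\|w'\|^2\,ds\le C.\tag{6}$$

*Proof.* Let $g=\sum_ip_ig_i=w'+w$. The first layer contributes a nonnegative term to $\langle p,\mathbf f'\rangle$, so
$$\langle p,\mathbf f'\rangle\ge\langle g,\tilde u'\rangle=\langle g,w'-e^{-s}u^0\rangle.$$
Since $\varepsilon$ increases,
$$J'\le2\langle w,w'\rangle-2\langle p,\mathbf f'\rangle\le-2\|w'\|^2+2e^{-s}\langle g,u^0\rangle.$$
Every matrix block of $g$ has rank at most $n$. Duality between the nuclear and operator norms gives $|\langle g,u^0\rangle|\le C\|g\|\le C(\|w'\|+\sqrt J)$. Therefore
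$$J'\le-\|w'\|^2+Ce^{-s}(1+J).$$
Integrate this inequality, noting that $J(s_0)\le C$ by Lemma B.2. ∎

**Lemma B.4.** There is a constant $\delta_1\in(0,1)$ such that, if $e^{2s_1}=\delta_1m$, then on $[s_0,s_1]$,
$$|\rho|^2\le C\lambda\beta^2\to0,\tag{7}$$
$$|p|\le C,\qquad\|\bar W-W^0\|\le Ce^{2s}/\sqrt m.\tag{8}$$

*Proof.* When $e^{2s}\le m$, we have $\varepsilon\le C\lambda\beta^2\le Cm^{-1/4}$. So (7) follows from (6). Also by (6), the matrices in $\tilde u$ have bounded operator norms.

Suppose that $\|\bar W-W^0\|\le\delta_0\sqrt m$ up to the current time. The second-layer block of $g_i$ has the form $d_i\,\phi(\bar W;x_i)^\top$. By Euler's identity, its inner product with the second-layer matrix of $\tilde u$ is $\nu\mathbf f_i$. Since $|\mathbf f_i|\ge|y_i|/2$, we get $|d_i|\ge1/C$. Inequality (2) and Lemma B.1(d) now give $\tilde K\succeq\kappa I$ for a constant $\kappa>0$.

By (4), $|\rho|'\le C-\kappa|\rho|/\varepsilon$. Since $\varepsilon$ increases and $|p(s_0)|\le C$, comparison gives $|p|\le C$. Then (1) and (4) give $\|\bar W'\|\le Ce^{2s}/\sqrt m$, which integrates to (8). For small $\delta_1$, this keeps $\|\bar W-W^0\|$ strictly below $\delta_0\sqrt m$ until time $s_1$. ∎

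*Proof of Theorem 3.3.* For $t\le(L-c)T$ we have $e^{2s}\le m^{1-c/\ell}$. Lemmas B.2–B.4 give $\|\bar\theta-\theta^0\|=o(\sqrt m)$, which proves part 1.

On $I_2$ we also have $e^{-s}\to0$. Thus $\tilde u-w\to0$ in operator norm, and $\phi(\bar W;x)-\phi^0(x)\to0$ locally uniformly. This proves part 2.

Part 3 follows from (4), (6), (8) and Markov's inequality, since $ds=D\lambda\,dt/\ell$. ∎

### B.4 Rich Regime

*Proof of Theorem 3.6.* The rows of each first-layer gradient lie in the range of $\Pi$. Hence $W(t)(I-\Pi)=e^{-\lambda t}W^0(I-\Pi)$. Also, $\theta_\parallel=(W\Pi,u)$ is itself a gradient flow of $\mathcal L_\lambda$, with the same residuals.

Let $t_1\le LT$ be the time corresponding to $s_1$. We have $\|W^0\Pi\|^2\le n\|W^0\|_{\rm op}^2$ and $\|u^0\|^2\le Cm$. So (6) and (8) give $\|e^{\lambda t_1}\theta_\parallel(t_1)\|^2\le Cm$. Also $e^{-2\lambda t_1}\le Cm^{-L/D}$. Together with (7), this yields $\mathcal L_\lambda(\theta_\parallel(t_1))\le C\lambda\beta^2$. The loss decreases, so
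$$|\rho|^2\le C\lambda\beta^2,\qquad\|\theta_\parallel\|\le C\beta\qquad(t\ge t_1).\tag{9}$$

On $I_3$ we have $\|W(I-\Pi)\|_{\rm op}\le C\beta m^{-c/(2D)}$. Since $\beta^D=m^{(\nu-1)/2}$, homogeneity gives
$$f(\theta;x)=F\big(u/\beta;\ \sigma(Wx/\beta)\big).\tag{10}$$
The weights on the right are bounded. So $|f(\theta;x)-f(\theta;x')|\le C|W(x-x')|/\beta$, which proves part 2 along the flow. A global minimizer satisfies $W=W\Pi$ and $\mathcal L_\lambda\le C\lambda\beta^2$, so the same argument applies to it.

For large $m$, the bounds above give $\|\theta\|\le C\beta$ on $I_3$. Equation (10) and $|\mathbf f_1|\ge|y_1|/2$ give $\|\theta\|\ge\beta/C$. Finally,
$$\int_{I_3}\|\dot\theta\|^2\,dt\le\mathcal L_\lambda\big(\theta((L+c)T)\big)\le C\lambda\beta^2.$$
Markov's inequality applied to $\dot\theta/\lambda$ completes part 1. ∎

## C Proof of Global Optimality

In this section $\ell=2$. Let $G=(k_1(x_i,x_j))_{ij}$, and let $\varphi_i\in\mathbb R^n$ be the columns of $G^{1/2}$. For $v\in\mathbb R^n$, put
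$$h_v(x)=\big\langle v,\ G^{-1/2}(k_1(x_i,x))_i\big\rangle.$$
The map $v\mapsto h_v$ is an isometry onto the span of the $k_1(x_i,\cdot)$ in $\mathcal H$, and $h_v(x_i)=\langle v,\varphi_i\rangle$.

A *neuron* is a pair $(a,v)\in\{\pm1\}\times\mathbb R^n$. For $p\in\mathbb R^n$, define
$$\psi(a,v)=\big(a\,\sigma(\langle v,\varphi_i\rangle)^2\big)_{i\le n},\qquad\Phi_p(a,v)=\langle p,\psi(a,v)\rangle.$$
The function $\Phi_p$ is 2-homogeneous in $v$ and has a Lipschitz gradient. Let $\mathrm{OPT}$ be the value of (F$_\infty$).

### C.1 Finitely Many Multipliers

**Definition C.1.** A vector $p$ is a *multiplier* if there are $n$ neurons with
$$\sum_j\psi(a_j,v_j)=y,\qquad v_j=\nabla\Phi_p(a_j,v_j)\quad\forall j.\tag{11}$$
A dataset satisfying Assumption 3.1 is *regular* if it has finitely many multipliers.

**Lemma C.2.** For every $G\succ0$, almost every $y$ has finitely many multipliers.

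*Proof.* Fix the signs $a_j$. The solutions $(p,v_1,\dots,v_n,y)$ of (11) form a semialgebraic set. Such a set is a finite union of smooth semialgebraic manifolds (Bochnak et al., 1998). On each of these manifolds $Z$, equation (11) gives
$$d\Big(\tfrac12\sum_j|v_j|^2\Big)=\sum_j\langle\nabla\Phi_p(a_j,v_j),dv_j\rangle=\sum_ip_i\,dy_i.$$
The two outer expressions are smooth forms on $Z$. Taking exterior derivatives gives $\sum_idp_i\wedge dy_i=0$ on $Z$.

By Sard's theorem, almost every $y$ is a regular value of all the finitely many projections $y:Z\to\mathbb R^n$. At a point above such a value, let $X$ be tangent to the fiber and let $Y$ be any tangent vector of $Z$. Since $dy(X)=0$, the identity gives $\langle dp(X),dy(Y)\rangle=0$. The map $dy$ is onto, so $dp(X)=0$.

Thus $p$ is locally constant on the fiber. The fiber is semialgebraic, so it has finitely many connected components. ∎

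### C.2 The Limiting Flow

**Proposition C.3.** Let the dataset be regular and let $r:[0,\infty)\to\mathbb R^n$ be bounded and measurable. Let $a$ be a uniform sign, let $v(0)\sim N(0,2I)$ be independent of it, and let $dv/dq=\nabla\Phi_{r(q)}(a,v)$. If $\mathbb E\psi(a,v(q))=qy$ for all $q$, then
$$\lim_{q\to\infty}\mathbb E|v(q)|^2/q=\mathrm{OPT}.$$

*Proof.* Put $s=\frac12\log q$, $z=v/\sqrt q$ and $p=2qr$, and consider $s\ge0$. Then
$$z'=-z+\nabla\Phi_p(a,z),\qquad\mathbb E\psi(a,z)=y.$$

*Step 1: the velocity vanishes.* Differentiating the constraint gives $Hp=2y$ almost everywhere, where
$$H_{ij}=4G_{ij}\,\mathbb E\big[\sigma(\langle z,\varphi_i\rangle)\sigma(\langle z,\varphi_j\rangle)\big].$$
The constraint implies $\mathbb E\sigma(\langle z,\varphi_i\rangle)^2\ge|y_i|$. By (2), $H\succeq4\gamma\min_i|y_i|\,I$. So we may take $p=2H^{-1}y$ everywhere, and $p$ is bounded.

Let $N=\mathbb E|z|^2$. Since $\mathbb E\langle\nabla\Phi_p,z'\rangle=\langle p,(\mathbb E\psi)'\rangle=0$, we have $N'=-2\mathbb E|z'|^2$. Thus $N$ decreases to a limit $N_\infty$. Since $|z'|\le C|z|$ and $N$ is bounded, the functions $H$, $p$ and $\mathbb E|z'|^2$ are Lipschitz in $s$. The last is also integrable, so it tends to zero.

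*Step 2: the multiplier converges.* Define measures on $\{\pm1\}\times S^{n-1}$ by
$$\mu_s(A)=\mathbb E\big[|z|^2\,\mathbf 1\{(a,z/|z|)\in A\}\big].$$
Let $p^*$ be a limit point of $p(s)$. Along a further subsequence, $\mu_s$ converges weakly to some $\mu^*$ of mass $N_\infty$. By Step 1,
$$\int\psi\,d\mu^*=y,\qquad\nabla\Phi_{p^*}(a,\omega)=\omega\ \text{ on }\operatorname{supp}\mu^*.$$
Carathéodory's theorem for cones writes $y=\sum_{j\le n}c_j\psi(a_j,\omega_j)$, with $c_j\ge0$ and points in this support. The neurons $(a_j,\sqrt{c_j}\,\omega_j)$ show that $p^*$ is a multiplier.

The limit set of a bounded continuous curve is connected. By regularity, it is a single point, so $p(s)\to p^*$. Euler's identity gives
$$N_\infty=\int\langle\omega,\nabla\Phi_{p^*}\rangle\,d\mu^*=2\langle p^*,y\rangle.$$

*Step 3: the limit is dual feasible.* We claim that $\Phi_{p^*}\le\frac12$ on $\{\pm1\}\times S^{n-1}$. Suppose that this fails for a sign $a$.

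The function $\Phi_{p^*}(a,\cdot)$ has finitely many critical values on the sphere. Indeed, each is an eigenvalue of $a\sum_{i\in A}p_i^*\varphi_i\varphi_i^\top$ for some $A\subseteq[n]$. Choose a noncritical value $b$ strictly between $\frac12$ and the maximum. Then $\Omega=\{\omega:\Phi_{p^*}(a,\omega)>b\}$ is open and nonempty.

The direction $\omega=z/|z|$ follows the spherical gradient of $\Phi_{p(s)}$. On the compact level set $\{\Phi_{p^*}=b\}$, the spherical gradient of $\Phi_{p^*}$ is bounded away from zero. Since $p(s)\to p^*$, there is a time $s^*$ after which $\Phi_{p^*}(a,\omega)$ strictly increases on that level set. So no neuron of sign $a$ leaves $\Omega$ after $s^*$.

Increasing $s^*$ if necessary, $2\Phi_{p(s)}-1$ is also bounded below by a positive constant on $\Omega$. The identity
$$(|z|^2)'=2|z|^2\big(2\Phi_{p(s)}(a,\omega)-1\big)$$
shows that these neurons grow exponentially. The map $v(0)\mapsto z(s^*)$ is a homeomorphism of $\mathbb R^n$, so they have positive probability. This contradicts the boundedness of $N$.

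*Step 4: duality.* Any $h$ in the unit ball of $\mathcal H$ agrees on the data with some $h_v$ with $|v|\le1$. By Step 3, $|2\sum_ip_i^*\sigma(h(x_i))^2|\le1$. Integrating over $h$ shows that every interpolant has $\mathcal F$-norm at least $2\langle p^*,y\rangle=N_\infty$. The measure $\mu^*$ gives an interpolant of norm at most $N_\infty$. Hence $N_\infty=\mathrm{OPT}$. ∎

### C.3 Finite Width

*Proof of Theorem 3.4.* Let $G_m$ be the Gram matrix of the $\phi^0(x_i)$, and put
$$P=[\phi^0(x_1),\dots,\phi^0(x_n)]\,G_m^{-1/2},\qquad v_j(q)=\sqrt m\,P^\top\bar V_j(q).$$
The matrix $P$ has orthonormal columns and is independent of $V^0$. So the initial values $v_j^0$ are i.i.d. $N(0,2I_n)$.

It suffices to show that every subsequence of widths has a further subsequence along which the claim holds almost surely. We may therefore fix a sequence of initializations for which the estimates of Appendix B hold, and for which the empirical law of $(a_j,v_j^0)$ converges together with its second moment. For this deterministic sequence, it again suffices to find a good subsequence within any given one.

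*Step 1: passing to the limit.* Extend the function $r=r^m$ in (3) by zero on $[0,q_{\rm in}]$. Lemmas B.2 and B.4 give $|r^m|\le C+\tau$ on every fixed interval $[0,Q]$, with $\int\tau\to0$. Along a subsequence, $r^m$ converges weakly in $L^1[0,Q]$, for every $Q$, to a bounded function $r$.

Let $X_q^m$ and $X_q$ be the flow maps of $\nabla\Phi_{r^m}$ and $\nabla\Phi_r$. By Grönwall's inequality, the maps $X^m$ are bounded and equicontinuous for $q\le Q$ and unit initial vectors. Any limit solves the integral equation for $X$, which has a unique solution. By homogeneity, $|X_q^m(a,v)-X_q(a,v)|=o(1)|v|$ uniformly for $q\le Q$.

Write $\bar\phi_i=\phi(\bar W;x_i)$. The actual neurons satisfy
$$\frac{d\bar V_j}{dq}=2a_j\sum_ir_i^m\,\sigma(\langle\bar V_j,\bar\phi_i\rangle)\,\bar\phi_i.\tag{12}$$
On $[0,Q]$, the norm $\|\bar V\|_{\rm op}$ is bounded and $|\bar\phi_i-P\varphi_i|\to0$ uniformly. Hence $dv_j/dq$ equals $\nabla\Phi_{r^m}(a_j,v_j)$, up to errors whose root mean square over $j$ is $o(1)|r^m|$. Grönwall's inequality gives
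$$\frac1m\sum_j|v_j(q)-X_q(a_j,v_j^0)|^2\to0.$$
It follows that $(F_i(\bar\theta))_i\to\mathbb E\psi(a,X_q)$. Since $E\to0$, this limit equals $qy$. So Proposition C.3 applies to $r$.

*Step 2: the norm on $I_2$.* By (12), $\|(\bar V-V^0)(I-PP^\top)\|\to0$ at $q=Q$. Also $|\rho|^2/\varepsilon=\varepsilon|p|^2\to0$ there. Thus the value of $J$ at $q=Q$ converges to $\mathbb E|X_Q-v^0|^2/Q$. By Proposition C.3, this tends to $\mathrm{OPT}$ as $Q\to\infty$. On $I_2$ we have $q\to\infty$, so (5) gives
$$\limsup_{m\to\infty}\ \sup_{t\in I_2}\|w(t)\|^2\le\mathrm{OPT}.\tag{13}$$

*Step 3: the predictor.* Take any times $t_m\in I_2$. Let $w_j$ be the rows of $w(t_m)$, and put $\hat w_j=P^\top w_j$. Along a subsequence, the measures $\sum_j|\hat w_j|^2\delta_{(a_j,\hat w_j/|\hat w_j|)}$ converge weakly to some $\mu$.

Theorems 3.2 and 3.3 give $\int\psi\,d\mu=y$, so $\mu$ has mass at least $\mathrm{OPT}$. By (13), its mass equals $\mathrm{OPT}$, and $\sum_j|w_j-P\hat w_j|^2\to0$.

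By Lemma B.1(c), $P^\top\phi^0(x)\to G^{-1/2}(k_1(x_i,x))_i$ locally uniformly. Theorem 3.3(2) now shows that $f(\theta(t_m);\cdot)$ converges locally uniformly to
$$\int a\,\sigma(h_\omega(\cdot))^2\,d\mu(a,\omega).$$
This function belongs to $\mathcal S$. The times $t_m$ were arbitrary, so the theorem follows. ∎

## D Generalization Analyses

*Proof of Corollary 3.5.* Every $h$ in the unit ball of $\mathcal H$ satisfies $|h(x)|\le b$, and this ball has Rademacher complexity at most $b/\sqrt n$. The map $\sigma^2$ is $2b$-Lipschitz on $[-b,b]$. By the contraction inequality, the class $\{\|f\|_{\mathcal F}\le B\}$ has complexity at most $4Bb^2/\sqrt n$.

The clipped loss is bounded by $4$ and is $4$-Lipschitz. The standard Rademacher bound therefore gives the claimed rate for all interpolants in this class. These include all of $\mathcal S$. Now apply Theorem 3.4. ∎

### D.1 Two Facts About Radial Data

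**The kernel predictor.** The Taylor coefficients of $\chi$ and $\chi'$ are nonnegative and sum to one. So in both models
$$k_{\rm ntk}(x,x')=(|x||x'|)^\nu\sum_{j\ge0}b_jz_0^j,$$
where $b_j\ge0$, $b_0,b_1>0$ and $\sum_jb_j<\infty$.

Fix $n$ and let $d\to\infty$. Inner products of independent inputs tend to $1$, so their cosines tend to $1/(RR')\le\frac14$. The matrix $(k_{\rm ntk}(x_i,x_k)/(R_iR_k)^\nu)_{ik}$ tends to
$$A=\Big(\sum_jb_j(R_iR_k)^{-j}\Big)_{ik}+\mathrm{diag}\Big(\sum_jb_j(1-R_i^{-2j})\Big)\succeq\tfrac34b_1I.$$
Hence $\mathrm{Err}(f_{\rm ntk})-\mathrm{Err}(f_\infty)\to0$ in probability, where
$$f_\infty(x)=R^\nu\sum_i\alpha_i\sum_jb_j(RR_i)^{-j},\qquad\alpha=A^{-1}(y_i/R_i^\nu)_i.\tag{14}$$
For fixed data, Theorem 3.2, Fubini's theorem and bounded convergence show that the test error tends to $\mathrm{Err}(f_{\rm ntk})$ uniformly on $I_1$.

**The late predictor.** The same calculation for each $k_l$ shows that $\gamma$ stays bounded below as $d\to\infty$, with probability tending to one. The law of $\min_i|y_i|$ does not depend on $d$, and this minimum is almost surely positive. So, with probability at least $1-\delta/4$, the constant in Theorem 3.6 has a bound independent of $d$.

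Let $x_0=(1,0)$. For a fresh input, $\mathbb E|\Pi(x-x_0)|^2\le8n/d$. Compare $f$ with the constant $f(x_0)$ using Theorem 3.6(2). On $I_3$, and at every global minimizer, this gives
$$\mathrm{Err}\ge\mathrm{Var}(y)-C\sqrt{n/d}-o(1).\tag{15}$$

### D.2 Proof of Theorem 3.7

The training error is covered by Theorem 3.2. The claims about $I_3$ and global minimizers follow from (15).

*The kernel regime.* In (14) we have $\nu=2$ and $\sum_i|\alpha_i|=O(n)$, with an absolute constant. Truncate the series at $j_0=\lceil\log_2n\rceil$. The resulting function $g(R)$ differs from $f_\infty$ by $O(n4^{-j_0})=O(1/n)$.

The function $g$ is $R^2$ times a polynomial of degree at most $j_0$ in $1/R$. It therefore has at most $j_0+1$ intervals of monotonicity on $[2,3]$, and $[g]$ has total variation at most $2(j_0+1)$. Integration by parts gives
$$\Big|\int_2^3[g(R)]\cos(2\pi MR)\,dR\Big|\le\frac{j_0+1}{\pi M}.$$
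Hence $\mathrm{Err}(f_\infty)\ge\frac12-O\big(\frac{\log n}M+\frac1n\big)$. This is at least $\frac12-\frac\delta2$ when $a$ is small and $M_0$ is large.

*Regularity.* The nonregular pairs $(G,y)$ form a semialgebraic, hence measurable, set. By (11), this set is invariant under $(G,y)\mapsto(\Lambda G\Lambda,\Lambda^2y)$ for positive diagonal $\Lambda$. So regularity depends only on the pairwise cosines of the inputs and on the vector $(y_i/R_i^2)_i$.

For $d\ge n$, the radii and the pairwise cosines have a joint density. The map $R\mapsto\cos(2\pi MR)/R^2$ is analytic and nonconstant. Hence $(y_i/R_i^2)_i$ has a density conditionally on the cosines. By Lemma C.2, the sample is almost surely regular.

*The intermediate regime.* Let $\omega\sim N(0,2I)$. A function $\mathbb E[\alpha(\omega)\sigma(\langle\omega,x\rangle)]$ has $\mathcal H$-norm at most $\|\alpha\|_{L^2}$. Taking $\alpha=\sqrt\pi$ gives $|x|$. Taking $\alpha=\omega_1$ gives the first coordinate of $x$, which equals $1$ on the support. So, for $0\le b\le3$, the function $R-b$ is the restriction of an element of $\mathcal H$ of norm at most $7$.

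Apply Taylor's formula to $y(R)=\cos(2\pi MR)$:
$$y(R)=y_2(R)+\frac12\int_2^3y'''(b)\,\sigma(R-b)^2\,db.$$
The quadratic Taylor polynomial $y_2$ is a combination of $\sigma(R-b)^2$ for $b=0,1,2$, with coefficients $O(M^2)$. The labels therefore come from a function of $\mathcal F$-norm $O(M^3)$, with an absolute constant.

Corollary 3.5, applied with failure probability $\delta/4$, bounds the test error on $I_2$ by $O\big((M^3+\sqrt{\log(8/\delta)})/\sqrt n\big)$. For $n\ge M^7$ and large $M_0$, this is at most $\delta$. A union bound over the events above completes the proof. ∎

### D.3 Proof of Theorem 3.8

The claim about $I_3$ is (15). For $I_1$, consider the $2\times2$ matrix
$$B=\Big(RR'\sum_jb_j(RR')^{-j}\Big)_{R,R'\in\{2,3\}}.$$
It is positive definite because $b_0,b_1>0$. Let $n_R$ be the number of samples of radius $R$, and put $\kappa_R=R^2\sum_jb_j(1-R^{-2j})$. By (14) with $\nu=1$, the values of $f_\infty$ on the two shells are
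$$B\big(B+\mathrm{diag}(\kappa_R/n_R)\big)^{-1}(-1,1)^\top.$$
With probability $1-e^{-\Omega(n)}$, both counts are at least $n/3$. The two values are then within $O_L(1/n)$ of the labels. Thus $\mathrm{Err}(f_\infty)\le\delta/2$ for large $n$, and Appendix D.1 transfers this bound to $I_1$. ∎
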